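# A Sharp Threshold for Spectral Model Selection in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given enough data, the number of topics in Latent Dirichlet Allocation (LDA) can be read from the eigenvalues of the word co-occurrence matrix. We determine how much data is enough when the topics are random and their number $K$ is proportional to the vocabulary size $V$. For equally frequent topics, the threshold is
$$\frac{(\alpha_0+1)^2\beta_0^2K^2}{2\,(V^{1/3}-K^{1/3})^3}$$
word pairs. Above it, a simple procedure finds $K$ exactly. Below it, no estimator based on the eigenvalues of the slightly jittered, centered moment matrix can reliably tell $K$ from $K+1$. When $\beta_0\gg V^3$, no estimator of any kind can. The lower bound rests on a general theorem: if a noisy spectrum has no gap, a perturbation of bounded trace norm cannot be reliably detected from it. The theorem also gives the information-theoretic threshold for finding the rank of a Wishart matrix in Gaussian noise when that rank is proportional to the dimension.

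## 1. Introduction

Spectral algorithms for LDA (Blei et al., 2003; Anandkumar et al., 2012) must be told the number of topics $K$. Gutiérrez (2013) proposed to estimate it beforehand from the spectrum of the second moment alone. Topics drawn from a Dirichlet prior form a well-conditioned matrix, so the $K$ nonzero eigenvalues should stand clear of the sampling noise. That paper allows $K$ to be a constant fraction of $V$. It calibrates its procedure for $0.1\le K/V\le0.9$ and topic concentration $0.1V<\beta_0<10V$.

We ask how far procedures of this kind can be pushed in this regime, and we find the answer with its exact constant. Suppose every topic has expected proportion between $\epsilon$ and a constant times $\epsilon$, where $1/\epsilon\sim\rho V$ and $0<\rho<1$. We observe about $N$ independent word pairs; Section 2.3 gives the precise assumptions. Put
$$N^*=\frac{(\alpha_0+1)^2\beta_0^2}{2\epsilon^2\,(V^{1/3}-\epsilon^{-1/3})^3}.\tag{1}$$

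**Proposition 1.1.** *Suppose $N/N^*\to\kappa\in(0,1)$. Consider the two models with $K_0=\lfloor1/\epsilon\rfloor-1$ and $K_0+1$ equally frequent topics. There is $c>0$ such that the following hold for large $V$.*

*(a) Every spectral estimator (Definition 2.1) errs with probability at least $c$ under one of the two models.*

*(b) If $\beta_0/V^3\to\infty$, the same is true of every estimator that has access to the raw data.*

**Proposition 1.2.** *Suppose $N/N^*\to\kappa\in(1,\infty)$. The spectral estimator of Section 4.1 returns $K$ with probability tending to one, uniformly over the topic proportions. It does not need to know $\epsilon$ or $\beta_0$.*

For $\beta_0\asymp V$, the threshold has order $V^3$. It is not determined by the least singular value of the topic matrix. It is the sample size at which a gap opens between the signal eigenvalues and the noise eigenvalues. The main work is to show that no function of the eigenvalues succeeds before the gap opens.

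### 1.1 Limitations of existing guarantees

Proposition 1.1 of Gutiérrez (2013) states a sample size of $O(\ln(V/\delta)/\epsilon^2)$, which is of order $V^2\ln V$ here. In the version we cite, the concentration lemma behind it is unfinished. Our Proposition 1.1(b) shows that no such bound holds uniformly in $\beta_0$. Cheng et al. (2015) bound the noise in Frobenius norm, which for word pairs costs a factor of order $V$ over (1). Their singular value bound also requires $K\ll V$. Bing et al. (2020) estimate $K$ under an anchor-word assumption, which Dirichlet topics do not satisfy.

Even with exact values for the least singular value and the noise norm, Weyl's inequality needs $16(1-\rho^{1/3})^3/(1-\sqrt\rho)^4$ times as many samples as (1). This factor is about 19 at $\rho=1/2$ and diverges as $\rho\to1$.

That a spectral gap suffices for counting signals is classical (Silverstein & Combettes, 1992; Bai & Silverstein, 1999; Capitaine et al., 2011). Proposition 1.2 adapts this idea. Converses are known for signals of bounded rank, where the likelihood ratio against pure noise is tractable (Onatski et al., 2013; Perry et al., 2018). We know of no earlier converse when the rank is proportional to the dimension.

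Pourkamali et al. (2023) computed the noise level at which the gap closes for a Wishart signal in Gaussian noise. Numerically, they found no transition there in the low-order derivatives of the denoising error. Theorem 3.8 shows that this level is nevertheless an information-theoretic threshold, namely the threshold for recovering the rank.

### 1.2 Outline

Section 2 sets up the model. Section 3 proves the random matrix results, of which Theorem 3.4 is the central one. Section 4 applies them to prove both propositions.

### 1.3 Notation

Put $n=V-1$. A symmetric $n\times n$ matrix $A$ has eigenvalues $\lambda(A)=(\lambda_1\le\dots\le\lambda_n)$, empirical spectral law $\mu_A$, operator norm $\|A\|$ and trace norm $\|A\|_*$. The matrix $W$ is an $n\times n$ GOE matrix, with entry variance $1/n$ off the diagonal and $2/n$ on it. Its $V\times V$ analogue is $W_V$. The positive constants $c,C$ do not depend on $V$, and *w.h.p.* means with probability tending to one.

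We write $\mathrm{TV}$ for total variation distance and $\mathrm H^2=1-\int\sqrt{dP\,dP'}$ for squared Hellinger distance. Recall that $1-\mathrm H^2$ is multiplicative over products, that $\mathrm{TV}\le\sqrt2\,\mathrm H$, and that $1-\mathrm{TV}\ge\frac12(1-\mathrm H^2)^2$.

A compactly supported law $\mu$ has quantile function $Q_\mu$. We call $\mu$ *$L$-regular* if $|Q_\mu(x)-Q_\mu(y)|\le L|x-y|^{2/3}$ on $(0,1)$. With $q=2\lceil\ln n\rceil$, put $d(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^q(0,1)}$. Then
$$\max_i\Big|\lambda_i(A)-Q_\mu\big(\tfrac{i-1/2}{n}\big)\Big|\le(2n)^{1/q}\,d(\mu_A,\mu)\le e\,d(\mu_A,\mu),\tag{2}$$
because $Q_\mu$ is monotone, so each discrepancy persists on an interval of length $1/(2n)$.

## 2. Background

### 2.1 Latent Dirichlet Allocation

The topics $\phi_1,\dots,\phi_K$ are the columns of a $V\times K$ matrix $\Phi$. They are independent symmetric Dirichlet vectors with parameter $\beta=\beta_0/V$ per word. A document draws $\mathbf h\sim\mathrm{Dir}(\boldsymbol\alpha)$ and then draws its words independently from $\Phi\mathbf h$. With $\alpha_0=\sum_k\alpha_k$, topic $k$ has expected proportion $p_k=\alpha_k/\alpha_0$. A *sample* is a pair of words $\mathbf x,\mathbf x'$ from a fresh document, written as basis vectors of $\mathbb R^V$.

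### 2.2 Spectral properties of the second moment

Given $\Phi$, let $M_1=\mathbf E\mathbf x=\sum_kp_k\phi_k$ and $M_2=\mathbf E\,\mathbf x\mathbf x'^T$. The second moments of $\mathbf h$ give
$$M_{1,2}:=M_2-\frac{\alpha_0}{\alpha_0+1}M_1M_1^T=\frac1{\alpha_0+1}\sum_kp_k\phi_k\phi_k^T.\tag{3}$$

Let $N_{ij}$ count the samples equal to the unordered pair $\{i,j\}$. The estimate $\hat M_2$ has entries $N_{ij}/(2N)$ off the diagonal and $N_{ii}/N$ on it. Put $\hat M_1=\hat M_2\mathbf 1$ and form $\hat M_{1,2}$ as in (3). The direction $\mathbf 1$ carries one very large eigenvalue. We remove it with an $n\times V$ matrix $R$ whose rows are an orthonormal basis of $\mathbf 1^\perp$.

Define a scale, a noise level and a typical count by
$$s=\frac{(\alpha_0+1)\beta_0}{\epsilon},\qquad t=\frac{s^2}{2NV},\qquad\ell=\frac{2N}{V^2}.$$
Put $z_k=\sqrt{\beta_0}\,R\phi_k$ and $\Xi=2N(\hat M_2-M_2)/\sqrt\ell$. Then
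$$Y:=sR\hat M_{1,2}R^T=A+\sqrt{t/V}\,R\Xi R^T-\frac{\alpha_0}{\alpha_0+1}(\hat b\hat b^T-bb^T),\tag{4}$$
where $A=\sum_k(p_k/\epsilon)z_kz_k^T$, $b=\sqrt s\,RM_1$ and $\hat b=\sqrt s\,R\hat M_1$. The critical noise level will be
$$t_c(\rho)=(1-\rho^{1/3})^3.$$

### 2.3 Assumptions

We let $V\to\infty$ under the following conditions.

- The parameter $\alpha_0$ is fixed and known, and $\beta=\beta_0/V$ is bounded away from zero.
- We have $\epsilon V\to1/\rho$ with $\rho\in(0,1)$, and $\epsilon\le p_k\le D\epsilon$ for a fixed $D>1$.
- The number of samples is Poisson with mean $N$, and $N/N^*\to\kappa\in(0,\infty)$.

It follows that $t\to t_\infty:=t_c(\rho)/\kappa$, that $s\asymp\beta V^2$, and that $\ell\asymp\beta^2V$. Given $\Phi$, the counts $N_{ij}$, $i\le j$, are independent Poisson variables. Their means are $\ell_{ij}=\ell V^2(M_2)_{ij}$ for $i<j$ and $\ell_{ii}=\frac12\ell V^2(M_2)_{ii}$. Error probabilities include the randomness of $\Phi$.

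**Definition 2.1.** Add an independent $\mathcal N(0,\ln^2N)$ jitter to each count $N_{ij}$, $i\le j$, before forming $\hat M_{1,2}$. A *spectral estimator* is any function of the eigenvalues of $R\hat M_{1,2}R^T$. It may depend on $N,V,\alpha_0,\beta_0$ and $\epsilon$.

The jitter is negligible next to the sampling error of a count, which has order $\sqrt\ell\ge c\sqrt V$. It prevents an estimator from decoding an integer matrix from infinitely precise eigenvalues. Proposition 1.2 holds with or without it, and Proposition 1.1(b) does not use it. By discarding samples, these two results also extend to a fixed sample size, and Proposition 1.1(b) extends to all smaller $N$.

## 3. Eigenvalue Bounds

### 3.1 Bounds for matrices with Gaussian noise

Let $\mu^t$ be the free convolution of $\mu$ with the semicircle law of variance $t$. It is the limiting spectral law of $A+\sqrt t\,W$ when $\mu_A\to\mu$, and $(\mu^t)^r=\mu^{t+r}$.

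**Fact 3.1** (Biane, 1997; for the last sentence, Capitaine et al., 2011, Section 2). *Let $F(x)=\int(x-a)^{-2}d\mu(a)$ and $U=\{x:tF(x)>1\}$. Put $v=0$ off $U$, and on $U$ define $v>0$ by*
$$t\int\frac{d\mu(a)}{(x-a)^2+v(x)^2}=1.$$
*Let $\Psi(w)=w+t\int(w-a)^{-1}d\mu(a)$. Then $v$ is continuous, and $\psi(x)=\Psi(x+\mathrm iv(x))$ is an increasing homeomorphism of $\mathbb R$. The law $\mu^t$ has density $v(x)/(\pi t)$ at $\psi(x)$. If $x\notin\operatorname{supp}\mu$ and $tF(x)<1$, then $\mu^t(-\infty,\psi(x)]=\mu(-\infty,x]$.*

**Corollary 3.2.** *(a) For $x\notin\operatorname{supp}\mu$, we have $v(x)^2\ge\operatorname{dist}(x,\operatorname{supp}\mu)^2\,(tF(x)-1)$.*

*(b) Suppose $v(x)^2\ge c\min(x-x_-,x_+-x)$ on a component $(x_-,x_+)$ of $U$. Then every interval $I\subset[\psi(x_-),\psi(x_+)]$ has $\mu^t(I)\ge c'|I|^{3/2}$, where $c'$ is an absolute constant times $\sqrt c/t$.*

*Proof.* Let $\Delta$ be the distance in (a). Inserting $(x-a)^2+v^2\le(1+v^2/\Delta^2)(x-a)^2$ into the definition of $v$ gives (a).

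On $U$, we have $|1-\Psi'(x+\mathrm iv)|\le1$ and $\psi'=(1+\mathrm iv')\Psi'$. So either $\psi'=0$ or $1/\psi'=\operatorname{Re}(1/\Psi')\ge1/2$. Thus $\psi'\le2$. The density is therefore at least a constant times the square root of the distance to the nearer endpoint $\psi(x_\pm)$. Integrating gives (b). ∎

The eigenvalues of $A+\sqrt r\,W$ are distributed as Dyson Brownian motion at time $r$, started from $\lambda(A)$:
$$d\lambda_i=\sqrt{2/n}\,dB_i+\frac1n\sum_{j\ne i}\frac{dr}{\lambda_i-\lambda_j}.\tag{5}$$
This system has a unique strong solution from any ordered initial point, with no collisions at positive times (Anderson et al., 2010, Section 4.3). The next proof borrows from Guillin et al. (2023) the device of comparing systems of different sizes.

**Lemma 3.3.** *For any deterministic $A$, compactly supported $\mu$ and $t\ge0$, with probability at least $1-n^{-2}$,*
$$d(\mu_{A+\sqrt tW},\mu^t)\le e\,\big(d(\mu_A,\mu)^2+5qt/n\big)^{1/2}.$$

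*Proof.* Run (5) from $\lambda(A)$. Independently, run the system with $m=kn$ particles $y_a$, started at $Q_\mu((a-\frac12)/m)$. Put $i(a)=\lceil a/k\rceil$, $u_a=y_a-\lambda_{i(a)}$ and $S=\frac1m\sum_au_a^q$. Then $S^{1/q}$ is the distance $d$ between the two empirical laws. By Itô's formula, the drift of $S$ is
$$\frac q{m^2}\sum_{a<b}(u_a^{q-1}-u_b^{q-1})\Big[\frac1{y_a-y_b}-\frac{\mathbb 1\{i(a)\ne i(b)\}}{\lambda_{i(a)}-\lambda_{i(b)}}\Big]+\Big(\frac1n+\frac1m\Big)\frac{q(q-1)}m\sum_au_a^{q-2}.$$

If $i(a)\ne i(b)$, the bracket is $-(u_a-u_b)$ divided by a positive number. As $q$ is even, the term is nonpositive.

If $i(a)=i(b)$, the bracket is $1/(u_a-u_b)$. By convexity of $u^{q-2}$, the term is at most $\frac{q-1}2(u_a^{q-2}+u_b^{q-2})$. Each $a$ belongs to $k-1$ such pairs.

The drift is therefore at most $\frac{5q^2}{2n}S^{1-2/q}$. The particles have moments of all orders, so the martingale part has mean zero. Jensen's inequality and integration give
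$$(\mathbf ES_t)^{2/q}\le S_0^{2/q}+5qt/n.$$
Let $k\to\infty$ with $n$ fixed. The empirical law of $y(t)$ tends weakly to $\mu^t$ in probability, and $d$ is weakly lower semicontinuous. Fatou's lemma and Markov's inequality finish the proof, since $e^{-q}\le n^{-2}$. ∎

We now prove the main theorem. Driving two copies of (5) by the same noise is an idea of Bourgade et al. (2016). Bourgade & Yau (2017) use a maximum principle for a related flow.

**Theorem 3.4.** *Fix $B,L,\tau>0$, $t_1\ge0$ and $\gamma\in(0,1/3]$. Let $A,A'$ be deterministic symmetric matrices with $\|A-A'\|_*\le B$. Suppose there are laws $\mu,\mu'$ such that*

- *$d(\mu_A,\mu)\le n^{-\gamma}$ and $d(\mu_{A'},\mu')\le n^{-\gamma}$;*
- *$\mu^r$ and $\mu'^r$ are $L$-regular for all $r\in[t_1,t_1+\tau]$.*

*Then for all $T\ge t_1+2\tau$ and $n\ge n_0(L,\tau,t_1,\gamma,B)$,*
$$\mathrm{TV}\big(\lambda(A+\sqrt TW),\ \lambda(A'+\sqrt TW)\big)\le1-c,\qquad c=c(B,L,\tau)>0.$$

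*Proof.* Run (5) from $\lambda(A)$ and $\lambda(A')$ with the same Brownian motions, and put $u=\lambda'-\lambda$. The noise cancels, so for $r>0$,
$$\dot u_i=\sum_{j\ne i}w_{ij}(u_j-u_i),\qquad w_{ij}=\frac1{n(\lambda_i-\lambda_j)(\lambda_i'-\lambda_j')}.$$
The weights are positive and symmetric. Hence $\|u\|_1$ and $\|u\|_\infty$ are nonincreasing. Lidskii's inequality gives $\|u(0)\|_1\le B$. Put $f=n\|u\|_\infty/B$, so that $f\le n$. We show that $f$ falls to a constant.

Call a time $r\in[t_1,t_1+\tau]$ *good* if, for all $x\ge n^{-\gamma}$ and $|i-j|\le xn$,
$$|\lambda_i-\lambda_j|\le(L+1)x^{2/3}\quad\text{and}\quad|\lambda_i'-\lambda_j'|\le(L+1)x^{2/3}.$$
By Lemma 3.3 and (2), at any fixed time all particles are within $O(n^{-\gamma})$ of their quantiles, with probability at least $1-2n^{-2}$. By regularity, that time is then good. By Fubini's theorem and Markov's inequality, the good times have measure at least $\tau/2$ with probability at least $1-4n^{-2}$.

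Consider a good time at which $f$ is differentiable and $f\ge2$. Let $i$ maximize $|u_i|$; by symmetry, assume $u_i>0$. Put
$$k=\big\lceil n\max(2/f,\,n^{-\gamma})\big\rceil\le n,\qquad x=k/n.$$
Choose a set $I$ of $k$ consecutive indices containing $i$. Every term of $\dot u_i$ is nonpositive, so
$$\dot u_i\le\frac{\sum_{j\in I}(u_j-u_i)}{n(L+1)^2x^{4/3}}\le\frac{B(1-xf)}{n(L+1)^2x^{4/3}}.$$
Since $xf\ge2$ and $x\le2\max(2/f,n^{-\gamma})$, this gives
$$\dot f\le-c_L\,f\min(f,n^\gamma)^{1/3}.$$
The function $f$ is nonincreasing and locally Lipschitz for $r>0$. So the good time it spends above a level $f_0\ge2$ is at most
$$\int_{f_0}^n\frac{df}{c_Lf\min(f,n^\gamma)^{1/3}}\le\frac{3f_0^{-1/3}+n^{-\gamma/3}\ln n}{c_L}.$$
For a suitable constant $f_0(L,\tau)$ and large $n$, this is less than $\tau/2$. Thus, with probability at least $1-4n^{-2}$, at time $t_1+\tau$ we have
$$\|u\|_2^2\le\|u\|_1\|u\|_\infty\le B^2f_0/n.$$

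Condition on both configurations at that time, and put $\tau'=T-t_1-\tau\ge\tau$. By the Markov property, the final configurations are distributed as the spectra of $\operatorname{diag}(\lambda)+\sqrt{\tau'}W$ and $\operatorname{diag}(\lambda')+\sqrt{\tau'}W$. These Gaussian matrices have the same covariance. The squared Mahalanobis distance between their means is $n\|u\|_2^2/(2\tau')\le B^2f_0/(2\tau)$. Their total variation distance is therefore bounded away from one. Taking spectra and averaging over the conditioning completes the proof. ∎

### 3.2 Bounds for Wishart and Dirichlet random matrices

Let $\pi_\rho$ be the Marchenko–Pastur law with an atom of mass $1-\rho$ at zero and density $\sqrt{(a_+-a)(a-a_-)}/(2\pi a)$ on $[a_-,a_+]$, where $a_\pm=(1\pm\sqrt\rho)^2$. Let $F_\rho$ be its function $F$.

**Lemma 3.5.** *(a) The minimum of $F_\rho$ on $(0,a_-)$ is $1/t_c(\rho)$.*

*(b) If $t>t_c(\rho)$, then $\pi_\rho^t$ is $L$-regular, with $L$ locally bounded in $(\rho,t)$.*

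*Proof.* The transform $g(x)=\int(x-a)^{-1}d\pi_\rho(a)$ satisfies $x=1/g+\rho/(1-g)$. As $x$ crosses $(0,a_-)$, the variable $y=1/g$ crosses $(0,1-\sqrt\rho)$. Since $F_\rho=-g'$,
$$\frac1{F_\rho(x)}=y^2\Big(1-\frac\rho{(1-y)^2}\Big).$$
The derivative in $y$ is $2y(1-\rho(1-y)^{-3})$. So the maximum is at $y=1-\rho^{1/3}$ and equals $t_c(\rho)$. This proves (a).

Let $t>t_c(\rho)$. We have $F_\rho=\infty$ on the support, including its edges, and $tF_\rho>1$ on $(0,a_-)$. On either side of $[0,a_+]$, the function $F_\rho$ is monotone with nonzero derivative. Hence $U$ is a single interval $(x_-,x_+)\supset[0,a_+]$.

Near $x_\pm$, Corollary 3.2(a) gives the hypothesis of Corollary 3.2(b). Elsewhere that hypothesis holds because $v$ is positive and continuous. The constants are locally uniform because $v$, $x_\pm$ and $F_\rho'$ near $x_\pm$ depend continuously on $(\rho,t)$. The resulting mass bound is $L$-regularity. ∎

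**Lemma 3.6.** *Let $A\succeq A_0\succeq0$ be deterministic matrices of rank $K$. Suppose that $K/n\to\rho$, that $d(\mu_{A_0},\pi_{K/n})\to0$, and that $t\to t_\infty\in(0,t_c(\rho))$. Then w.h.p. the eigenvalues of $A+\sqrt tW$ satisfy*
$$\max_{i<n-K}(\lambda_{i+1}-\lambda_i)\le n^{-1/3},\qquad\lambda_{n-K+1}-\lambda_{n-K}\ge c.$$

*Proof.* Choose $J=[x_1,x_2]\subset(0,a_-)$ on which $t_\infty F_\rho<1$. By (2), the nonzero eigenvalues of $A_0$ exceed $a_--o(1)$. So its function $F$ tends to $F_\rho$ uniformly on $J$. Passing from $A_0$ to $A$ moves those eigenvalues further from $J$. For $\mu=\mu_A$ we therefore have $tF\le1-c$ on $J$.

On $J$, then, $v=0$ and $\psi'=1-tF\ge c$. By Fact 3.1, $Q_{\mu^t}$ jumps by at least $c|J|$ at the level $\omega=1-K/n$.

The function $F$ is increasing on $(-\infty,0)$ and convex on $(0,x_2]$. So $U\cap(-\infty,x_1)$ is one interval $(x_-,x_+)$ containing zero, and $x_-\ge-\sqrt t$. We check the hypothesis of Corollary 3.2(b) on it.

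The atom at zero gives $v(x)^2\ge t\omega-x^2$, which handles $x^2\le t\omega/2$. All other points are bounded away from $\operatorname{supp}\mu$, so by Corollary 3.2(a) it suffices to bound $tF-1$:

- For $x>0$, convexity gives $tF(x)-1\ge c(x_+-x)/x_1$.
- For $x<0$, we have $tF(x)-1\ge t\omega(x^{-2}-x_-^{-2})\ge2\omega t^{-1/2}(x-x_-)$.

Thus $Q_{\mu^t}$ is $\frac23$-Hölder on $(0,\omega)$ with a bounded constant. By Lemma 3.3 and (2), w.h.p. every eigenvalue is within $O(\sqrt{\ln n/n})$ of its quantile. Both claims follow. ∎

The next statement is a weak form of eigenvalue rigidity.

**Fact 3.7** (Bloemendal et al., 2016, Sections 3 and 8). *Let $X$ be $V\times K$, with $K/V\to\rho\in(0,1)$. Suppose the entries of $\sqrt VX$ are independent, with mean zero, variance one and uniformly bounded moments of each order. Then w.h.p. the quantile functions of $\mu_{RXX^TR^T}$ and $\pi_{K/n}$ differ by at most $n^{-1/2}$.*

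**Theorem 3.8.** *Let $Y_K=\chi_KXX^T+\sqrt tW$. Here $X$ is $n\times K$ with independent $\mathcal N(0,1/n)$ entries, $W$ is independent of $X$, and $\chi_K=1+O(1/n)$ is deterministic. Suppose $K/n\to\rho\in(0,1)$ and $t\to t_\infty>0$.*

*(a) If $t_\infty<t_c(\rho)$, then w.h.p. exactly $K$ eigenvalues lie above the lowest gap longer than $1/\ln n$.*

*(b) If $t_\infty>t_c(\rho)$, then $\limsup\mathrm{TV}(Y_K,Y_{K+1})<1$.*

*Proof.* Part (a) follows from Fact 3.7 and Lemma 3.6.

For (b), couple the two signals by appending a column to $X$. W.h.p. their difference has bounded trace norm. By Fact 3.7, their spectral laws are within $n^{-1/3}$ of $\pi_{K/n}$ and $\pi_{(K+1)/n}$. Choose $t_c(\rho)<t_1<t_1+2\tau<t_\infty$. By Lemma 3.5(b), Theorem 3.4 applies conditionally on the signals. Finally, both matrix laws are orthogonally invariant, so their total variation distance equals that of their spectra. ∎

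The distance in (b) does not tend to zero, since $\operatorname{tr}Y_K/\chi_K-K$ is asymptotically $\mathcal N(0,2\rho+2t_\infty)$. So the threshold concerns reliable recovery, and one can still beat a random guess below it.

We now return to Dirichlet topics.

**Lemma 3.9.** *Suppose $K/V$ converges, and put $A_0=\sum_kz_kz_k^T$. W.h.p., $d(\mu_{A_0},\pi_{K/n})=O(V^{-1/3})$ and $\|A_0\|\le C$. Also, w.h.p., for all $i\ne j$,*
$$V^2(M_2)_{ij}=1+O(V^{-1/3}),\qquad1-o(1)\le V^2(M_2)_{ii}\le C.$$

*Proof.* As in Gutiérrez (2013), write $\Phi_{ik}=\Gamma_{ik}/S_k$, where the $\Gamma_{ik}$ are independent Gamma$(\beta,1)$ variables and $S_k$ is the column sum. The matrix $X_{ik}=(\Gamma_{ik}-\beta)/\sqrt{\beta_0}$ satisfies Fact 3.7, and $z_k=(\beta_0/S_k)RX_k$. W.h.p. $S_k/\beta_0=1+O(V^{-1/3})$ for all $k$. So $A_0$ lies between $(1\pm CV^{-1/3})RXX^TR^T$, which gives the first two claims.

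The variables $\eta_{ik}=V\Phi_{ik}$ have mean one and bounded moments of each order. For $i\neq j$, $\mathbf E\eta_{ik}\eta_{jk}=\beta_0/(\beta_0+1)$. By (3),
$$(\alpha_0+1)V^2(M_2)_{ij}=\sum_kp_k\eta_{ik}\eta_{jk}+\alpha_0\Big(\sum_kp_k\eta_{ik}\Big)\Big(\sum_kp_k\eta_{jk}\Big).\tag{6}$$
Each sum has independent terms with weights $O(1/V)$. By Rosenthal's inequality and a union bound, w.h.p. all these sums are within $V^{-1/3}$ of their means. ∎

Call $\Phi$ *typical* if these conclusions hold. For typical $\Phi$, the vectors in (4) satisfy
$$\|b\|^2\le\frac{\alpha_0+1}\epsilon\|A_0\|\sum_kp_k^2\le C,\qquad\|\hat b-b\|\le\sqrt{t/s}\,\|\Xi\|\le\frac CV\|\Xi\|.\tag{7}$$

### 3.3 Sample concentration lemmas

Three lemmas connect sampling noise to Gaussian noise. The first works in operator norm.

**Lemma 3.10.** *Let $\Xi$ be a symmetric $V\times V$ matrix whose entries on and above the diagonal are independent and centered, with bounded eighth moments. Suppose each off-diagonal entry can be coupled to an $\mathcal N(0,\sigma^2)$ variable within $O(V^{-1/3})$ in $L^1$, where $\sigma\le1$. Then there is a coupling with $W$ under which, w.h.p.,*
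$$\|\Xi\|\le C\sqrt V,\qquad\|V^{-1/2}R\Xi R^T-\sigma W\|\le V^{-1/30}.$$

*Proof.* Couple the entries independently to those of $\sigma\sqrt VW_V$. Each off-diagonal difference $E$ is centered, and $\mathbf EE^4\le(\mathbf E|E|\,\mathbf E|E|^7)^{1/2}=O(V^{-1/6})$.

By Latała (2005), a $V\times V$ matrix with independent centered entries of fourth moment at most $\delta^4$ has expected norm $O(\delta\sqrt V)$. Applied to each triangle, this gives $O(V^{1/2-1/24})$. The diagonal differences are w.h.p. at most $V^{1/4}$. Finally, $RW_VR^T$ has the law of $\sqrt{n/V}\,W$. ∎

We verify the coupling hypothesis by the $L^1$ Berry–Esseen bound (Chen et al., 2011). It says that a sum of independent centered variables $\xi_a$ with total variance one can be coupled to a standard normal within $C\sum_a\mathbf E|\xi_a|^3$ in $L^1$.

The second lemma extracts an exactly Gaussian component from a jittered count. It uses moment matching, as in Erdős et al. (2011).

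**Lemma 3.11.** *For every small enough $\theta>0$, there is a bounded variable $\zeta$ with mean $1$ and variance $1-2\theta$ that has the following property. If $\ln m\le\sigma\le\sqrt m$ and the $\zeta_a$ are copies of $\zeta$, then, with all summands independent,*
$$\mathrm{TV}\Big(\mathrm{Poi}(m)+\mathcal N(0,\sigma^2),\ \sum_{a=1}^m\zeta_a+\mathcal N(0,2\theta m+\sigma^2)\Big)=O(m^{-3}).$$

*Proof.* Let $P\sim\mathrm{Poi}(1)$ and $Z\sim\mathcal N(0,1)$ be independent. Consider the real numbers $\mathbf E(P+\mathrm i\sqrt{2\theta}Z)^j$ for $0\le j\le9$. Their $5\times5$ Hankel matrix is positive definite at $\theta=0$, hence for small $\theta$. Gaussian quadrature gives a five-point variable $\zeta$ with these moments. Then $\zeta+\mathcal N(0,2\theta)$ matches the first eight moments of $P$.

Let $\varphi$ and $\tilde\varphi$ be the two characteristic functions. For $|u|\le\pi$, both have modulus at most $e^{-cu^2}$, and they differ by at most $C|u|^9$. Hence
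$$\int_{-\pi}^\pi|\varphi^m-\tilde\varphi^m|\,du\le Cm\int|u|^9e^{-c(m-1)u^2}du=O(m^{-4}).$$
The common factor $e^{-\sigma^2u^2/2}$ has integral $O(m^{-4})$ over $|u|>\pi$. So the two densities in the lemma differ uniformly by $O(m^{-4})$. By a sixth moment bound, both laws put mass $O(m^{-3})$ outside $[0,2m]$. ∎

The third lemma shows that a Gaussian component absorbs a small amount of extra centered noise.

**Lemma 3.12.** *If $\xi$ is centered and independent of $Z\sim\mathcal N(0,\sigma^2)$, then $\mathrm H^2(\xi+Z,Z)\le6\,\mathbf E\xi^4/\sigma^4$.*

*Proof.* Scale so that $\sigma=1$. Put $\xi_0=\xi\mathbb 1\{|\xi|\le1\}$ and let $\xi_0'$ be an independent copy. Replacing $\xi$ by $\xi_0$ costs at most $\mathbf E\xi^4$ in total variation, and $|\mathbf E\xi_0|\le\mathbf E\xi^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the chi-square divergence of $\xi_0+Z$ from $Z$ is
$$\mathbf Ee^{\xi_0\xi_0'}-1\le(\mathbf E\xi_0)^2+(\mathbf E\xi_0^2)^2\le2\,\mathbf E\xi^4.$$
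Both total variation and chi-square divergence dominate $\mathrm H^2$. The triangle inequality for $\mathrm H$ finishes the proof. ∎

## 4. Applications

### 4.1 Topic number estimation

The procedure takes the counts, $N$ and $\alpha_0$ as input.

1. Compute the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $R\hat M_{1,2}R^T$.
2. Find the least $i$ with $\lambda_{i+1}-\lambda_i>1/(\sqrt{NV}\ln V)$.
3. Return $n-i$, or $0$ if there is no such $i$.

*Proof of Proposition 1.2.* Take any sequence of admissible proportions. Passing to a subsequence, assume $K/V\to\rho'\in[\rho/D,\rho]$. Since $\kappa>1$, we have $t_\infty<t_c(\rho)\le t_c(\rho')$.

Condition on a typical $\Phi$. Each count, jittered or not, is a sum of $O(\ell)$ independent terms with bounded moments. Off the diagonal, its variance is $\ell(1+O(V^{-1/3}))$. So Lemma 3.10 applies with $\sigma=1$. By (4) and (7), w.h.p.
$$\|Y-A-\sqrt tW\|=O(V^{-1/30}).$$

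We have $A\succeq A_0$, and both matrices have rank $K$. By Lemma 3.6 and Weyl's inequality, the first $n-K-1$ gaps of $Y$ are $O(V^{-1/30})$ and the next is at least $c$. In the units of $Y$, the cutoff in step 2 is $\sqrt{2t}/\ln V$. For large $V$ it lies between these two bounds. ∎

### 4.2 Limits of spectral estimators

*Proof of Proposition 1.1(a).* Now $t_\infty>t_c(\rho)$. Fix $\theta$ small enough for Lemma 3.11 and such that $(1-\theta)t_\infty>t_c(\rho)$. Put $m_{ii}=\lfloor\ell/4\rfloor$, and $m_{ij}=2\lfloor\ell/4\rfloor$ for $i<j$. For typical $\Phi$ we have $\ell_{ij}\ge m_{ij}$. Atypical topics have probability $o(1)$, and we may define the variables below arbitrarily for them.

*Step 1: extract a GOE matrix.* In either model, write each count as $\mathrm{Poi}(\ell_{ij}-m_{ij})+\mathrm{Poi}(m_{ij})$. By Lemma 3.11, we may replace the jittered count by $N^0_{ij}+\mathcal N(0,\theta m_{ij})$, where
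$$N^0_{ij}=\mathrm{Poi}(\ell_{ij}-m_{ij})+\sum_{a=1}^{m_{ij}}\zeta_a+\mathcal N(0,\theta m_{ij}+\ln^2N).$$
The total cost in total variation is $O(V^2\ell^{-3})=o(1)$.

Accordingly, $\Xi=\Xi^0+\sqrt{\theta'V}\,W_V$. Here $\Xi^0$ is built from the variables $N^0_{ij}-\ell_{ij}$, and $\theta'=2\theta\lfloor\ell/4\rfloor/\ell\to\theta/2$. The vector $\hat b$ depends on $W_V$ only through $W_V\mathbf 1$, which is independent of $RW_VR^T$. So (4) becomes
$$Y=\tilde A+\sqrt TW,\qquad\tilde A=A+\sqrt{t/V}\,R\Xi^0R^T-\frac{\alpha_0}{\alpha_0+1}(\hat b\hat b^T-bb^T),$$
where $T=t\theta'n/V$ and $W$ is independent of $\tilde A$.

Lemma 3.10 applies to $\Xi^0$ with $\sigma^2=1-\theta'$, and $A=(1+O(1/V))A_0$. Combining it with Lemma 3.9, Lemma 3.3, (7) and Weyl's inequality, we get, w.h.p.,
$$d\big(\mu_{\tilde A},\ \pi_{K/n}^{(1-\theta')t}\big)\le n^{-1/40},\qquad\|A\|+\|b\|+\|\hat b\|\le C.\tag{8}$$

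*Step 2: couple the two models.* Let primes denote the model with $K_0+1$ topics, and let the models share their first $K_0$ topics. Put $\delta_{ij}=\ell'_{ij}-\ell_{ij}$. Adding a topic changes each average in (6) by $O(1/V)$ in every $L^p$ norm. Therefore $\|\delta_{ij}\|_{L^4}=O(\ell/V)$.

Condition on the topics. Of the variables $N^0_{ij}-\ell_{ij}$ and $N^{0\prime}_{ij}-\ell'_{ij}$, one is distributed as the other plus an independent centered $\mathrm{Poi}(|\delta_{ij}|)$ variable. That variable has fourth moment $|\delta_{ij}|+3\delta_{ij}^2$. Both contain a Gaussian summand of variance $\theta m_{ij}\ge c\ell$. By Lemma 3.12 and data processing, their squared Hellinger distance is at most
$$\Delta_{ij}=C(|\delta_{ij}|+\delta_{ij}^2)/\ell^2.$$

We have $\mathbf E\sum\Delta_{ij}=O(V/\ell+1)=O(1)$. The $L^4$ bound and a union bound give $\max\Delta_{ij}\le1/2$ w.h.p. Hence, with probability at least $1/2$, both topic matrices are typical and $\prod(1-\Delta_{ij})\ge c$. We can therefore couple the models so that $\Xi^0=\Xi^{0\prime}$ with probability bounded below. This remains true after intersecting with the events (8) for both models.

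On the resulting event, $\tilde A'-\tilde A$ is the sum of four rank-one matrices of bounded norm and of
$$A'-A=\frac{z_{K_0+1}z_{K_0+1}^T}{\epsilon(K_0+1)}-\frac A{K_0+1}.$$
Thus $\|\tilde A'-\tilde A\|_*\le C$.

*Step 3: apply Theorem 3.4.* Condition on a pair $(\tilde A,\tilde A')$ in this event. Let $\mu$ and $\mu'$ be the laws in (8), and take $t_1=0$, $\tau=\theta t_\infty/5$ and $\gamma=1/40$. Then $T\ge2\tau$ for large $V$. Lemma 3.5(b) gives regularity, because $(1-\theta')t$ has a limit above $t_c(\rho)$.

So, on an event of probability bounded below, the conditional laws of the two spectra are at distance at most $1-c$. Averaging, and restoring the $o(1)$ errors of Step 1, gives $\mathrm{TV}(\lambda(Y),\lambda(Y'))\le1-c'$. The two error probabilities of any spectral estimator sum to at least $c'$. ∎

### 4.3 Limits of arbitrary estimators

*Proof of Proposition 1.1(b).* Here $\beta/V^2\to\infty$. We make three replacements, each costing $o(1)$ in total variation.

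First, $\mathrm{Poi}(x)$ is within $O(x^{-1/2})$ of $\mathcal N(x,x)$ rounded to the nearest integer (Chen et al., 2011, Chapter 7). For typical $\Phi$, replacing all counts costs $O(V^2\ell^{-1/2})=o(1)$. We give the estimator the unrounded values, which can only help it.

Second, replace the variances $\ell_{ij}$ by $\ell$ off the diagonal and by $\ell/2$ on it. Each entry costs $O((V^2(M_2)_{ij}-1)^2)$ in $\mathrm H^2$. Since $\|\eta_{ik}-1\|_{L^4}=O(\beta^{-1/2})$, equation (6) bounds the expected total by $O(V^2/\beta)=o(1)$. The observation is now $sM_2+\sqrt t\,W_V$.

Third, replace the $z_k$ by independent $\mathcal N(0,I_n/V)$ vectors. By Stirling's formula, Gamma$(\beta,1)$ has Kullback–Leibler divergence $O(1/\beta)$ from $\mathcal N(\beta,\beta)$. So making the matrix $X$ of Lemma 3.9 Gaussian costs divergence $O(V^2/\beta)$. The sum $S_k$ is then independent of $RX_k$. Dropping the factors $\beta_0/S_k$ costs $O(V\sum_k(S_k/\beta_0-1)^2)$ in $\mathrm H^2$, which has expectation $O(V^2/\beta_0)$.

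Let $\bar z$ be the mean of the $z_k$. For equal proportions, (3) gives
$$sM_2=sM_1M_1^T+R^T\bar AR,\qquad\bar A=\frac1{\epsilon K}\sum_k(z_k-\bar z)(z_k-\bar z)^T,$$
where $M_1=\mathbf 1/V+R^T\bar z/\sqrt{\beta_0}$. A Gaussian sample mean is independent of the sample covariance. So the observation is a fixed function of three independent objects:

- The vector $W_V\mathbf 1$ has the same law in both models.
- The vector $\bar z$ has law $\mathcal N(0,I_n/(VK))$, which changes by $O(V/K^2)=o(1)$ in $\mathrm H^2$.
- The matrix $\bar A+\sqrt t\,RW_VR^T$ has the law of $Y_{K-1}$ in Theorem 3.8, with noise level $tn/V$ and scalar factor $n/(\epsilon KV)=1+O(1/n)$.

By Theorem 3.8(b), the two models are at total variation distance at most $1-c$ for large $V$. ∎

## 5. Conclusions and Further Work

When the number of random topics is proportional to the vocabulary size, spectral model selection from word pairs has the sharp threshold (1). Looking for the lowest gap in the spectrum attains it. No other use of the eigenvalues improves on it by any constant factor.

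We have proved the bound for arbitrary estimators only when $\beta_0\gg V^3$. For $\beta_0\asymp V$ the topics are far from Gaussian, and we do not know whether eigenvectors lower the threshold. Longer documents give access to higher moments and are not covered here. The critical case $N\sim N^*$ also remains open.
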